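# Informational Architecture of Stationary Point Processes: Sharp Trade-offs between Predictability and Count Fluctuations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, to leading logarithmic order, how much information a continuous-time event stream must carry in order to keep its counts regular. Consider any stationary point process on the line with finite positive rate. If the variance of the count in a window of length $T$ is at most $T^{2\gamma+o(1)}$, with $0\le\gamma<1/2$, then adjacent windows share at least $[\frac12(\frac12-\gamma)^2-o(1)]\log T$ nats. For ergodic processes we prove two further laws. One bounds the Shannon entropy of the count in terms of the information shared with the past. The other says that a window always shares at least $[\frac14-o(1)]\log T$ nats with its past, its future, and its own count. A one-parameter family of processes attains all three laws at leading order, and all three fail in discrete time. The proofs rest on an entropy power inequality for stationary sequences whose correction term is their predictive information.

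## I. Introduction

Marzen and Crutchfield asked for an information-theoretic account of randomness and predictability in continuous time. They supplied one for renewal processes and unifilar hidden semi-Markov processes [1, 2]. Two questions remain when no model is assumed:

- Can events be counted with high precision while little information passes from past to future?
- Is there an amount of informational structure that every event stream must have?

In discrete time the answers are yes and no. Let $Z_k$ be independent fair bits, and emit $1+Z_k-Z_{k-1}$ events at step $k$. The count in any window has variance $1/2$, and two bits shield the window from everything outside it.

We show that continuous time reverses both answers, and we find the sharp constants. For every stationary point process with rate $0<\mu<\infty$ and for large $\mu T$:

$$
\sup_{t\le T}\operatorname{Var}N(t)\ \ge\ \frac{c\,\mu T}{(\log\mu T)^2}\,\exp\Big(-\sqrt{8\,\mathbf I(T)\log \mu T}\Big).
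$$

Here $N(t)$ is the count, $\mathbf I(T)$ is the mutual information between adjacent windows of length $T$, and $c>0$ is absolute. The constant $8$ is optimal. If the process is also ergodic, a window shares at least $[\frac14-o(1)]\log T$ nats with its surroundings and its count, whatever its fluctuations. The constant $\frac14$ is optimal too.

The closest question in computational mechanics is that of Ref. [3], which asks how Hurst exponents relate to excess entropy. It shows that exponents above $1/2$ are compatible with finite excess entropy. We settle the range below $1/2$, where processes are called hyperuniform [4]. Aizenman, Goldstein, and Lebowitz [5] proved that bounded count fluctuations force a periodic factor. Our bounds also cover unbounded fluctuations and mixing processes.

The constants have appeared in special settings. For Gaussian sequences, past–future information is governed by Szegő's theory [6, 7]. The coefficients $\frac18$ and $\frac14$ arise in numerical and field-theoretic studies of critical chains described by a free boson [8, 9]. Here they are universal lower bounds. Kinetic uncertainty relations limit the precision of Markov jump processes [10], and Zheng and Lu [11] give history-dependent versions in terms of timing information. We know of no earlier bound in terms of past–future information that holds for general point processes.

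Entropy power inequalities for dependent variables appear in Refs. [12, 13]. Our reduction to Gaussians uses Lieb's theorem, whose connection with such inequalities is developed in Refs. [14, 15]. The new steps are a sharp inequality for long stationary sums and its transfer to integer counts without loss in the leading coefficient.

Section II fixes notation. Section III states the laws and draws their consequences. Section IV proves the inequality for real-valued sequences, and Sec. V carries it to continuous time. Section VI constructs the extremal processes.

## II. Background and Notation

Throughout, $N$ is a stationary point process on $\mathbb R$ with rate $0<\mu<\infty$. Simultaneous events are allowed, and $N(T)$ counts the events in $(0,T]$. Logarithms are natural. We write $\mathrm H$ for Shannon entropy, $\mathrm h$ for differential entropy, and $\mathrm I$ for mutual information, which may be infinite [16].

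### A. Informational architecture

Reference [1] divides a realization into a past, an infinitesimal present, and a future. We let the present be long. The *past* $\mathcal P$, *present* $\Gamma_T$, and *future* $\mathcal F_T$ are the restrictions of $N$ to $(-\infty,0]$, $(0,T]$, and $(T,\infty)$.

**Definition 1.** The *predictive information* [17], *finite-time excess entropy*, and *exogenous information* are:

$$
\begin{aligned}
\mathbf I(T)&=\mathrm I\big[N|_{(-T,0]};\Gamma_T\big],\\
\mathbf E(T)&=\mathrm I[\mathcal P;\Gamma_T],\\
\mathbf W(T)&=\mathrm I\big[\Gamma_T;\mathcal P,\mathcal F_T,N(T)\big].
\end{aligned}
$$

Count fluctuations are measured by:

$$
\mathbf V(T)=\sup_{t\le T}\operatorname{Var}N(t),\qquad \mathbf H(T)=\sup_{t\le T}\mathrm H[N(t)].
$$

We have $\mathbf I(T)\le\mathbf E(T)\le\mathbf W(T)$, and the excess entropy is $\mathbf E=\lim_{T\to\infty}\mathbf E(T)$. The chain rule gives:

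$$
\mathbf W(T)=\mathbf E(T)+\mathrm I[\Gamma_T;\mathcal F_T|\mathcal P]+\mathrm H[N(T)|\mathcal P,\mathcal F_T].\tag{1}
$$

In the language of information anatomy [18], these terms are the predicted information, the bound information, and the ephemeral information in the count.

**Lemma 1.** Each of $\mathbf E(T)$ and $\mathbf W(T)$ is either infinite for all $T>0$, or finite, concave, and nondecreasing.

**Proof.** We show that both functions satisfy, for $s,a,b\ge0$:

$$
F(s+a)+F(s+b)\ge F(s+a+b)+F(s).\tag{2}
$$

The increment of $\mathbf E$ from $s$ to $s+a$ equals $\mathrm I[N|_{(-\infty,-s]};\Gamma_a\,|\,N|_{(-s,0]}]$. By the chain rule this does not increase with $s$, which gives Eq. (2).

For $\mathbf W$, split a bounded interval into finitely many cells. For an interval $J$ made of cells, let $A_J$ list the cell counts in $J$. Let $B_J$ list the other cell counts and the total count in $J$. Then:

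$$
\mathrm I[A_J;B_J]=\mathrm H[A_J]+\mathrm H[B_J]-\mathrm H[\text{all cell counts}].
$$

Take $J=(-a,s]$ and $J'=(0,s+b]$. The pair $(B_J,B_{J'})$ determines $B_{J\cap J'}$, and each member determines $B_{J\cup J'}$. The same holds for $A$ with union and intersection exchanged. Submodularity of entropy, followed by refinement and enlargement of the partition, gives Eq. (2).

Thus $F$ is nonnegative and midpoint concave. If it is finite at one $T>0$, it is finite on $[0,2T]$ and hence everywhere. Being bounded below, it is then concave. A nonnegative concave function on $[0,\infty)$ is nondecreasing. ∎

### B. Information inequalities

**Lemma 2.**

(a) If $Z$ is discrete, then $\mathrm I[A,Z;B,Z|Y]\le\mathrm I[A;B|Y]+2\mathrm H[Z]$.

(b) If two probability laws satisfy $P'\le\kappa P$, then $\mathrm I_{P'}[A;B|Y]\le\kappa(\mathrm I_P[A;B|Y]+\log2)$. For discrete $A$, also $\mathrm H_{P'}[A|Y]\le\kappa\,\mathrm H_P[A|Y]$.

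(c) If integer variables $Z_m$ are tight and $\mathbb E|Z_m|=O(m)$, then $\mathrm H[Z_m]=o(\log m)$.

**Proof.** Part (a) follows from the chain rule.

For (b), write $P$ as a mixture in which $P'$ has weight $1/\kappa$. Conditioning on the mixture label raises mutual information by at most $\log2$ and does not raise entropy.

For (c), put $q=\Pr(|Z_m|>R)$. A nonnegative integer variable of mean $a$ has entropy at most $1+\log(1+a)$. Hence:

$$
\mathrm H[Z_m]\le 3+\log(2R+1)+q\log(1+\mathbb E|Z_m|/q).
$$

Divide by $\log m$, let $m\to\infty$, and then let $R\to\infty$. ∎

We also use two published results.

*Gaussian extremality* [19, 20]. Let $B_i$ be finitely many surjective linear maps on a Euclidean space, and let $c_0>0$ and $c_i\ge0$. For every random vector $U$ for which the entropies are finite, the quantity

$$
F(U)=\sum_i c_i\,\mathrm h[B_iU]-c_0\,\mathrm h[U]\tag{3}
$$

is at least the infimum of $F$ over nondegenerate Gaussian vectors. This is the entropic form of Lieb's theorem on the Brascamp–Lieb inequality.

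*Geometric means* [21]. The geometric mean $K\#K'$ of positive definite matrices is symmetric in its arguments and commutes with orthogonal conjugation. It satisfies $\det(K\#K')^2=\det K\det K'$ and $B(K\#K')B^{\top}\le(BKB^{\top})\#(BK'B^{\top})$. Viewing $F$ as a function of a Gaussian covariance, we therefore have (see also Ref. [15]):

$$
F(K\#K')\le\tfrac12F(K)+\tfrac12F(K').\tag{4}
$$

## III. Universal Informational Architecture

The first law holds at finite times and needs only stationarity.

**Theorem 1.** Let $N$ be a stationary point process with rate $0<\mu<\infty$. If $m=\lfloor\mu T\rfloor$ satisfies $\log m\ge10$, then:

$$
\mathbf V(T)\ \ge\ \frac{m}{2\pi \mathrm e^5(\log m)^2}\,\exp\Big(-\sqrt{8\,\mathbf I(T)\log m}\Big).
$$

In particular, if $\mathbf V(T)\le T^{2\gamma+o(1)}$ with $0\le\gamma\le\frac12$, then $\mathbf I(T)\ge[\frac12(\frac12-\gamma)^2-o(1)]\log T$.

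A large variance can come from rare bursts. The next laws involve only entropies.

**Theorem 2.** Let $N$ be stationary and ergodic with rate $0<\mu<\infty$, and put:

$$
\gamma_T=\max\Big\{0,\ \tfrac12-\sqrt{2\mathbf E(T)/\log T}\Big\}.
$$

Then, as $T\to\infty$:

$$
\mathbf H(T)\ge[\gamma_T-o(1)]\log T,\qquad \mathbf W(T)\ge\big[\tfrac14+\gamma_T^2-o(1)\big]\log T .
$$

In particular, every such process has $\mathbf W(T)\ge[\frac14-o(1)]\log T$.

Both theorems apply to the discrete-symbol processes of Ref. [1], with $N$ the process of symbol changes. Including the symbols in the past, present, and future only increases $\mathbf I$, $\mathbf E$, and $\mathbf W$.

Every point of the trade-off is attained.

**Theorem 3.**

(a) For each $\gamma\in[0,\frac12]$ there is a stationary ergodic process of rate one, without simultaneous events, that has the limits in Table I.

(b) For each $b\in(0,\frac12)$ there is a stationary ergodic process of rate one, without simultaneous events, with $\mathbf E<\infty$ and $\mathbf V(T)=O\big(T\exp[-(\log T)^b]\big)$.

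| Quantity divided by $\log T$ | Limit | At $\gamma=\frac12$ | At $\gamma=0$ |
|---|---|---|---|
| $\mathbf H(T)$ and $\frac12\log\mathbf V(T)$ | $\gamma$ | $\frac12$ | $0$ |
| $\mathbf I(T)$ and $\mathbf E(T)$ | $\frac12(\frac12-\gamma)^2$ | $0$ | $\frac18$ |
| $\mathbf W(T)$ | $\frac14+\gamma^2$ | $\frac12$ | $\frac14$ |

*Table I. Informational architecture of the extremal processes.*

By Theorem 1, finite excess entropy forces $\mathbf V(T)/T\ge\exp[-O(\sqrt{\log T})]$. Part (b) shows that this ratio can tend to zero, and that the square root cannot be replaced by a smaller power.

A process is *number rigid* if the events outside a window determine the count inside it [22]. Finite excess entropy forces the opposite behavior.

**Corollary 1.** Let $N$ be as in Theorem 2. If $\mathbf E<\infty$, then:

$$
\mathrm H[N(T)|\mathcal P,\mathcal F_T]\ge[\tfrac12-o(1)]\log T .
$$

If $N$ is number rigid, then $\mathbf E=\infty$ and $\mathrm I[\Gamma_T;\mathcal P,\mathcal F_T]\ge[\frac14-o(1)]\log T$.

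**Proof.** If $\mathbf E<\infty$, then $\gamma_T\to\frac12$, and each of the first two terms in Eq. (1) is at most $\mathbf E$. For a rigid process, the third term vanishes. ∎

At finite excess entropy, then, the count is at least as uncertain as a Poisson count to leading order, even given all events outside the window.

The sine process of random matrix theory is ergodic and rigid [23], with $\mathbf V(T)=O(\log T)$. Its predictive information is thus at least $[\frac18-o(1)]\log T$, and a window shares at least $[\frac14-o(1)]\log T$ with its complement. These bounds match the free-boson predictions of Ref. [9].

Reading time as position gives a quantum consequence.

**Corollary 2.** Consider a state of bosons or fermions on the line, given by consistent density matrices $\varrho_J$ on the Fock spaces of bounded intervals $J$. Suppose each $\varrho_J$ commutes with particle number, and the measured positions form a process as in Theorem 2. Then the von Neumann entropy of $\varrho_{(0,T]}$ is at least $[\frac14-o(1)]\log T$.

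**Proof.** Take $J\supset(0,T]$. Measure the total number in $J$, and then the positions in $J\setminus(0,T]$. The outcome determines $N(T)$. The first measurement leaves $\varrho_J$ unchanged on average, and the second acts outside $(0,T]$. So the conditional states on $(0,T]$ average to $\varrho_{(0,T]}$. Both measurements commute with the measurement of $\Gamma_T$. By Holevo's bound [24], the entropy is at least the mutual information between $\Gamma_T$ and the outcome. This tends to $\mathbf W(T)$ as $J\uparrow\mathbb R$. ∎

## IV. An Entropy Power Inequality with Memory

Let $(X_k)_{k\in\mathbb Z}$ be a stationary real sequence with $\mathbb E|X_1|<\infty$. Put $h_m=\mathrm h[X_1,\dots,X_m]$, and assume that the entropy rate $\bar h=\lim h_m/m$ is finite. Define *heights* by $u_0=0$ and $u_k-u_{k-1}=X_k$. The analogs of Definition 1 are:

$$
\begin{aligned}
p_m&=\mathrm I[X_{1-m},\dots,X_0;X_1,\dots,X_m]=2h_m-h_{2m},\\
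e_m&=\mathrm I[(X_k)_{k\le0};X_1,\dots,X_m]=h_m-m\bar h,\\
w_m&=\mathrm I[u_1,\dots,u_m;(u_k)_{k\notin[1,m]}],\\
s_m&=\mathrm h[u_m]-\bar h .
\end{aligned}
$$

Clearly $p_m\le e_m$, and $e_m$ is concave and nondecreasing. The same holds for $w_m$, unless it is always infinite. To see this, write $w_m=h_m-\mathrm h[u_1,\dots,u_m|(u_k)_{k\notin[1,m]}]$. The $m$th increment of the subtracted term is:

$$
\mathrm h\big[X_0\,\big|\,(X_k)_{k<-m},\ X_{-m}+\dots+X_0,\ (X_k)_{k>0}\big].
$$

This is nondecreasing in $m$. So $w_m$ is concave and, being nonnegative, nondecreasing.

For independent variables, Shannon's entropy power inequality says that $s_m\ge\frac12\log m$. The next theorem bounds how far memory can lower this.

**Theorem 4.** For every such sequence, every $m$ with $\ell:=\log m\ge10$, and every $x\in(0,\frac12]$:

$$
s_m+\frac{p_m}{x}\ \ge\ \frac{1-x}{2}\,\ell-\log\ell-2,\tag{5}
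$$

$$
w_m+\Big(\frac1x-2\Big)e_m\ \ge\ \frac{1-x}{2}\,\ell-\log\ell-2.\tag{6}
$$

### A. Toeplitz determinants

Fix $m$ and put $r=1-\ell/m$. Integrals over the circle $z=\mathrm e^{i\theta}$ use the measure $d\theta/2\pi$. Let $\varphi\ge0$ be even and integrable with $\int\log\varphi=0$. Let $D_m(\varphi)$ be the determinant of the $m\times m$ matrix $(\int z^{j-k}\varphi)_{j,k}$. With $P_r$ the Poisson kernel, set:

$$
\Psi(\varphi)=\tfrac12\log D_m(\varphi),\qquad \Lambda(\varphi)=-\tfrac12\int P_r\log\varphi .
$$

**Lemma 3.** If $\ell\ge10$ and $\Psi(\varphi)\le2\ell$, then for every $x>0$:

$$
\Lambda(\varphi)\le\frac{\Psi(\varphi)}{x}+\frac{x(\ell+2)}2,\tag{7}
$$

$$
\tfrac12\log\int|1+z+\dots+z^{m-1}|^2\varphi\ \ge\ \tfrac12(\ell-\log\ell)-1-\Lambda(\varphi).\tag{8}
$$

**Proof.** We use the following facts about the monic orthogonal polynomials $\Phi_n$ of $\varphi$ and their reversals $\Phi_n^*$ [7, Chs. 1–2]. There are real $\alpha_n\in(-1,1)$ with:

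$$
\Phi_{n+1}=z\Phi_n-\alpha_n\Phi_n^*,\qquad \Phi_{n+1}^*=\Phi_n^*-\alpha_nz\Phi_n .
$$

Szegő's theorem gives $\|\Phi_n\|^2=\prod_{j\ge n}(1-\alpha_j^2)^{-1}$ and $\Phi_n^*(r)\to \mathrm e^{\Lambda}$. Since $D_m=\prod_{n<m}\|\Phi_n\|^2$:

$$
2\Psi=-\sum_{n\ge0}\min(n+1,m)\log(1-\alpha_n^2)\ \ge\ \sum_{n\ge0}\min(n+1,m)\,\alpha_n^2 .\tag{9}
$$

Put $b_n=\Phi_n(r)/\Phi_n^*(r)$. Then $b_0=1$ and $b_{n+1}=(rb_n-\alpha_n)/(1-\alpha_nrb_n)$. Hence $|b_n|\le1$ and $|b_{n+1}|\le r|b_n|+|\alpha_n|$. Iterating from $n=m$ and using Young's convolution inequality:

$$
\sum_{n\ge m}b_n^2\le\frac2{1-r}+\frac{2}{(1-r)^2}\sum_{n\ge m}\alpha_n^2\le\frac{2m}{\ell}+\frac{4m\Psi}{\ell^2}\le m .
$$

It follows that $\sum_n b_n^2/\min(n+1,m)\le\ell+2$. By Eq. (9) and the Cauchy–Schwarz inequality:

$$
\Lambda=\sum_n\log(1-\alpha_nrb_n)\le\sum_n|\alpha_nb_n|\le\sqrt{2\Psi(\ell+2)} .
$$

This implies Eq. (7).

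For Eq. (8), let $O$ be the outer function with $|O|^2=\varphi$, so that $|O(r)|=\mathrm e^{-\Lambda}$. Every $G$ in the Hardy space $H^2$ satisfies $\int|G|^2\ge(1-r^2)|G(r)|^2$. Apply this to $G=(1+\dots+z^{m-1})O$ and use $r^m\le1/m$. ∎

### B. Reduction to a Gaussian cycle

**Proof of Theorem 4.** We first prove Eq. (6), and Eq. (5) with $e_m$ in place of $p_m$. The last step restores $p_m$. Throughout, $m$ and $x$ are fixed, and $L\to\infty$ through powers of two.

*Step 1: close the sequence into a cycle.* Let:

$$
U=(X_1,\dots,X_{L-1},-u_{L-1}),
$$

with coordinates indexed modulo $L$. This vector lies in the hyperplane of sum zero, where we compute entropy in any $L-1$ coordinates. Define:

- $A_j=(U_{j+1},\dots,U_{j+m})$, with sum $S_j$;
- $C_j$, the list of coordinates other than $U_{j+1},\dots,U_{j+m+1}$.

Then $\mathrm I[A_j;C_j]=\mathrm h[A_j]+\mathrm h[C_j]-\mathrm h[U]$. Writing $\langle\cdot\rangle$ for the average over $j$, put:

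$$
\tilde e=\langle\mathrm h[A_j]\rangle-\frac{m\,\mathrm h[U]}{L-1},\qquad 
\tilde s=\langle\mathrm h[S_j]\rangle-\frac{\mathrm h[U]}{L-1},\qquad 
\tilde w=\langle\mathrm I[A_j;C_j]\rangle .
$$

Let $F_1=\tilde s+\tilde e/x$ and $F_2=\tilde w+(1/x-2)\tilde e$. Both have the form of Eq. (3). All entropies are finite, because $U$ has finite entropy and a finite first moment.

Suppose $\{j+1,\dots,j+m+1\}$ avoids the index $L$. Then $A_j$ and $S_j$ have their original laws. Also, $C_j$ is a function of the increments outside this window and the sum inside it, so $\mathrm I[A_j;C_j]\le w_m$.

For the other $m+1$ values of $j$, first moments bound $\mathrm h[A_j]$ and $\mathrm h[S_j]$ above by $O(\log L)$. Moreover $\mathrm h[C_j]-\mathrm h[U]=h_{L-m-1}-h_{L-1}\le-m\bar h$. Hence:

$$
\limsup_L F_1\le s_m+e_m/x,\qquad \limsup_L F_2\le w_m+(1/x-2)e_m .
$$

*Step 2: make the cycle Gaussian and stationary.* By Gaussian extremality, it suffices to bound each $F_i$ below over Gaussian $U$, uniformly in the covariance $K$. Each $F_i$ is invariant under the cyclic shift $R$. Replace $K$ by $K\#(R^aKR^{-a})$ for $a=L/2,L/4,\dots,1$ in turn. Each replacement makes $K$ invariant under $R^a$, and by Eq. (4) it does not increase $F_i$.

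We may thus assume that $K$ is circulant. Let $f_l=f_{L-l}>0$ be its eigenvalue at $z_l=\mathrm e^{2\pi il/L}$, for $1\le l<L$. The precision matrix of the heights is then circulant, with eigenvalues $g_l=|1-z_l|^2/f_l$ and zero on the constants.

Write $D_k^L(f)$ and $D_k^L(g)$ for the leading $k\times k$ minors of these two matrices. We have $D^L_{L-1}(f)=L^{-1}\prod_lf_l$ and $\prod_l|1-z_l|^2=L^2$. Both $F_i$ are scale invariant, so we normalize:

$$
\prod_lf_l=\prod_lg_l=L,\qquad D^L_{L-1}(f)=D^L_{L-1}(g)=1 .
$$

Conditioning on $C_j$ fixes all but $m$ consecutive heights, up to a common constant. Their conditional precision is the corresponding $m\times m$ block. Therefore:

$$
\tilde e=\tfrac12\log D_m^L(f),\qquad \tilde s=\tfrac12\log\operatorname{Var}S_0,\qquad \tilde w=\tilde e+\tilde d,
$$

where $\tilde d=\frac12\log D_m^L(g)$.

*Step 3: pass to the circle.* The logarithms of the minors are concave in $k$ and vanish at $k=0$ and $k=L-1$. So $\tilde e,\tilde d\ge0$. Since $\operatorname{Var}S_0\ge D_m^L(f)/D_{m-1}^L(f)$, concavity also gives $\tilde s\ge-\tilde e$. Consequently:

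$$
F_1\ge\tilde e,\qquad F_2=\frac{1-x}{x}\,\tilde e+\tilde d\ge\tilde e+\tilde d .
$$

We may therefore assume that $\tilde e\le\ell$ and, when treating $F_2$, that $\tilde d\le\ell$. For $L\ge2m$, concavity gives $D_1^L\le(D_m^L)^2\le m^4$. This bounds every entry of the relevant matrices.

Define a step function $f$ on the circle. It equals $f_l$ on the arc of length $2\pi/L$ centered at $z_l$, and $1/L$ on the arc centered at $1$. Define $g$ likewise. Then $\int\log f=\int\log g=0$.

By the entry bound, each relevant $m\times m$ Toeplitz matrix differs from its circulant block by $o(1)$, uniformly in $K$. The determinants and $\operatorname{Var}S_0$ are bounded away from zero. So $\Psi(f)=\tilde e+o(1)$, and the left side of Eq. (8) for $f$ is $\tilde s+o(1)$. For $F_2$ we also have $\Psi(g)=\tilde d+o(1)$.

Equations (7) and (8) now give:

$$
F_1\ge\tfrac12(1-x)\ell-\tfrac12\log\ell-\tfrac32-o(1).
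$$

For $F_2$, note that $\log(fg)$ does not depend on $K$ and tends to $\log|1-z|^2$ in $L^1$. Hence:

$$
\Lambda(f)+\Lambda(g)\to-\log(1-r)=\ell-\log\ell .
$$

Apply Eq. (7) to $f$ with parameter $x$ and to $g$ with parameter $1-x$:

$$
\frac{F_2}{1-x}=\frac{\tilde e}{x}+\frac{\tilde d}{1-x}\ge\frac\ell2-\log\ell-1-o(1).
$$

With Step 1, these bounds prove both claims.

*Step 4: use a finite past.* Replace $X$ by the stationary Markov sequence of order $m-1$ with the same law for $m$ consecutive terms. Its entropy rate is $\bar h'=h_m-h_{m-1}$. Concavity of $h_m$ gives $\bar h'\ge\bar h$ and $m\bar h'\ge h_{2m}-h_m$. So the new sequence has $s_m'\le s_m$ and $e_m'\le p_m$. The bound already proved, applied to it, gives Eq. (5). ∎

## V. From Sequences to Continuous Time

Theorem 4 needs variables with densities, whereas counts are integers. Continuous time supplies the densities. In this section we choose the time unit so that $\mu=1$.

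### A. Sampling at random times

**Proof of Theorem 1.** Let the $G_k$ be uniform on $(0,1)$, independent of each other and of $N$. Put $\sigma_0=0$ and $\sigma_k-\sigma_{k-1}=G_k$. Define the stationary sequence:

$$
X_k=N(\sigma_{k-1},\sigma_k]-G_k .
$$

The value of $X_k$ determines both the count and $G_k$. The joint density of $X_1,\dots,X_n$ is thus the conditional probability of the counts given the gaps. It is at most one, so $\bar h\ge0$.

Since $-T\le\sigma_{-m}<\sigma_m\le T$, data processing gives $p_m\le\mathbf I(T)$. Also, $u_m=N(\sigma_m)-\sigma_m$ has second moment at most $\mathbf V(T)$. So $s_m\le\frac12\log(2\pi \mathrm e\,\mathbf V(T))$.

Apply Eq. (5) with $x=\sqrt{2\mathbf I(T)/\ell}$, or with $x\downarrow0$ if $\mathbf I(T)=0$. This gives the result when $x\le\frac12$. If $x>\frac12$, the claimed lower bound is below $\frac14$. It then holds because $N(\frac12)$ is an integer of mean $\frac12$. ∎

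### B. A clock that tracks the process

Independent sampling does not suffice for Theorem 2. It makes the window length random, and information about that length can itself be of order $\log T$. We instead use a nearly Poisson clock whose count stays close to that of $N$.

Assume $N$ is ergodic, and fix $0<\delta<1/20$. Let $\Pi$ be an independent Poisson process of rate $1+\delta$. Label its points independently as *firm*, with probability $(1-\delta)/(1+\delta)$, or otherwise *optional*.

**Definition 2.** The *tracking clock* has a right-continuous integer backlog $Q(t)$, which rises by one at each event of $N$ and falls by one at each tick. Every firm point is a tick. An optional point is a tick exactly when the backlog just before it is positive.

A stationary version exists by Loynes' method [25]. Start a backlog $Q^s$ from zero at time $s$. Considering its current excursion above or below zero gives:

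$$
-\sup_{v\le t}\big((\Pi_{\rm firm}-N)[v,t]\big)^+\le Q^s(t)\le\sup_{v\le t}\big((N-\Pi)[v,t]\big)^+ .
$$

Both suprema are finite by the ergodic theorem. Every update is a nondecreasing map of $\mathbb Z$, so $Q(t)=\limsup_{s\to-\infty}Q^s(t)$ obeys the rule. It is stationary and depends only on $(N,\Pi)$ up to time $t$. The number of ticks in $(0,t]$ is $N(t)-Q(t)+Q(0)$, so the ticks have rate one.

We use standard Palm calculus [26]. Let $P_\Pi$ be the law seen from a typical point of $\Pi$. Under $P_\Pi$, the process $N$ keeps its stationary law and is independent of $\Pi$. The law $P_{\rm tick}$ seen from a typical tick is $P_\Pi$ conditioned on the origin being a tick. Comparing rates:

$$
P_{\rm tick}\le(1+\delta)P_\Pi .\tag{10}
$$

Under $P_{\rm tick}$, number the ticks $u_k$ with $u_0=0$. Their gaps $X_k$ are stationary with mean one. Given $N$ and the clock's history, the next tick has hazard at most $1+\delta$. So $\bar h\ge-\log(1+\delta)$, and Theorem 4 applies.

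**Lemma 4.** For this sequence, with $\kappa=1+6\delta$ and $m\to\infty$:

$$
\begin{aligned}
e_{2m}&\le\kappa\,\mathbf E(3m)+o(\log m),\\
w_m&\le\kappa\,\mathbf W(3m)+o(\log m),\\
\min_{m<n\le2m}s_n&\le\kappa\,\mathbf H(3m)+o(\log m).
\end{aligned}
$$

**Proof.** For a window $(0,\tau]$, put $K=N(\tau)+\Pi(0,\tau]+1$. Let $\bar Q$ be $Q(0)$ truncated to $[-K,K]$. A backlog of size $K$ or more cannot change sign within the window. The ticks in the window are therefore determined by $\Gamma_\tau$, the labeled points of $\Pi$ in the window, and $\bar Q$.

*Step 1: one boundary.* Let $\tau$ be the time of the $2m$th firm point after zero. Its mean is at most $3m$, and $(0,\tau]$ contains the first $2m$ ticks. The ticks up to time zero depend only on the pasts of $N$ and $\Pi$. Under $P_\Pi$, Lemma 2(a) bounds the information between these two sets of ticks by:

$$
\mathbb E\,\mathbf E(\tau)+2\mathrm H[\bar Q]\le\mathbf E(3m)+o(\log m).
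$$

The last inequality uses Lemmas 1 and 2(c). Equation (10) and Lemma 2(b) give the first claim.

*Step 2: two ways to choose a window.* Let $0<v_1<v_2<\cdots$ be the positive points of $\Pi$. Let $\nu$ be the index of the $(2m+1)$th firm one, and put $J=\{j:m<j<\nu\}$. We compare two laws for a realization together with an index $j$. In both, the window ends at $\tau=v_j$.

- Under $P'$, draw the realization from $P_{\rm tick}$. Draw $n$ uniformly from $\{m+1,\dots,2m\}$, and define $j$ by $v_j=u_n$.
- The law $P$ is the product of $P_\Pi$ and counting measure, restricted to $j\in J$ and divided by $\mathbb E|J|$.

Under $P'$ we always have $j\in J$, since all firm points are ticks. Also $\nu/m\to2(1+\delta)/(1-\delta)<3$ in $L^2$. By Eq. (10), for large $m$:

$$
P'\le\frac{(1+\delta)\,\mathbb E|J|}{m}\,P\le\kappa P .\tag{11}
$$

Under $P$, both $j$ and $\tau$ have mean at most $3m$ for large $m$. Both exceed $3m$ with probability $o(1)$.

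*Step 3: estimates under $P$.* The law $P_\Pi$ is invariant under recentering at any fixed $v_j$. Since $|J|\ge m$:

$$
P(|Q(\tau)|>R)\le3P_\Pi(|Q(0)|>R)+o(1).
$$

The same bound holds for $Q(0)$. So $\bar Q$ and $\Delta=Q(\tau)-Q(0)$ are tight. Both are at most $K$ in size, and $\mathbb EK=O(m)$. By Lemma 2(c), the pair $Z=(\bar Q,\Delta)$ has entropy $o(\log m)$.

Let $A$ be the ticks in $(0,\tau]$, let $n$ be their number, and let $B$ be the ticks outside. Given $\tau$ and $Z$, the variable $A$ is determined by the parts of $N$ and $\Pi$ inside the window. The pair $(B,n)$ is determined by the parts outside together with $N(\tau)$. Indeed, the past determines $Q(0)$, while $Q(\tau)=Q(0)+\Delta$ and $n=N(\tau)-\Delta$.

Under $P$, the process $N$ is independent of $(\Pi,j)$. The event $j\in J$ involves only the labels of $v_1,\dots,v_j$. So, given $\tau$, the inside and outside parts of $\Pi$ are independent. Lemmas 1 and 2(a) give:

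$$
\mathrm I_P[A;B,n|\tau]\le\mathbb E\,\mathbf W(\tau)+2\mathrm H[Z]\le\mathbf W(3m)+o(\log m).\tag{12}
$$

Similarly:

$$
\mathrm H_P[n|\tau]\le\mathrm H_P[N(\tau)|\tau]+\mathrm H[Z]\le\mathbf H(3m)+o(\log m).\tag{13}
$$

Here windows longer than $3m$ are handled by $\mathrm H[N(t)]\le1+\log(1+t)$.

*Step 4: exchange duration and count.* Under $P'$, writing $\mathrm I[n;\tau]$ in two ways gives:

$$
\mathrm h[\tau|n]=\mathrm H[n|\tau]+\mathrm h[\tau]-\log m\le\mathrm H[n|\tau]+2,
$$

because $\tau$ is positive with mean at most $2m$. Thus the average of $s_n$ over $m<n\le2m$ is at most $\mathrm H_{P'}[n|\tau]+3$.

For each fixed $n$, the chain rule gives:

$$
w_{n-1}=\mathrm I[u_1,\dots,u_{n-1};u_n]+\mathrm I[A;B|u_n]\le s_n+\mathrm I[A;B|u_n].
$$

Average over $n$. Since $w_m\le w_{n-1}$ and $A$ determines $n$:

$$
w_m\le\mathrm H_{P'}[n|\tau]+\mathrm I_{P'}[A;B|\tau,n]+3=\mathrm I_{P'}[A;B,n|\tau]+3 .
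$$

Equations (11)–(13) and Lemma 2(b) give the remaining claims. ∎

**Proof of Theorem 2.** If $\mathbf E(T)$ is infinite, both claims are trivial. Otherwise take $m=\lfloor T/3\rfloor$. Apply Eq. (6) at $m$. Apply Eq. (5) at the minimizing $n$ of Lemma 4, using $p_n\le e_{2m}$. Let $T\to\infty$ and then $\delta\to0$. For each $x\in(0,\frac12]$ we obtain:

$$
\liminf_{T\to\infty}\frac{\mathbf H(T)+\mathbf E(T)/x}{\log T}\ge\frac{1-x}2,\qquad
\liminf_{T\to\infty}\frac{\mathbf W(T)+(1/x-2)\mathbf E(T)}{\log T}\ge\frac{1-x}2 .
$$

Consider any subsequence along which $\sqrt{2\mathbf E(T)/\log T}\to a\in[0,\infty]$. If $0<a\le\frac12$, the choice $x=a$ gives the coefficients $\frac12-a$ and $\frac14+(\frac12-a)^2$. If $a=0$, let $x\downarrow0$. If $a>\frac12$, the first claim is trivial and $x=\frac12$ gives the second. ∎

## VI. Extremal Processes

Gaussian displacements of a lattice are a known source of hyperuniform processes [27, 28]. We order the displaced points with a running maximum and then bound the information measures of the result.

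Let $X$ be a centered stationary Gaussian sequence with bounded spectral density $f$, where $\int\log f=0$. In this section $u_k$, $e_n$, and $w_n$ refer to $X$, and the constants $c,C>0$ depend only on $f$. Put:

$$
\xi_k=1+X_k,\qquad t_k=t_0+k+u_k,\qquad t_k^*=\max_{j\le k}t_j .
$$

Place one event at each $t_k^*$. The gaps are stationary, ergodic, and nonnegative, with mean one. By Palm inversion [26], we obtain a stationary ergodic process of rate one by giving $(t_0,\xi)$ the following law. Take Lebesgue measure for $t_0$ times the Gaussian law of $\xi$, and restrict it to $\{t_0^*\le0<t_1\}$.

**Lemma 5.** For this process, with $T\ge2$ and $M=\lceil5T\rceil$:

$$
\begin{aligned}
\mathbf E(T)&\le e_M+C\sqrt{e_M}+C,\\
\mathbf W(T)&\le w_M+C\sqrt{w_M}+C,\\
\mathbf V(T)&\le C\log T\,\max_{k\le M}\operatorname{Var}u_k .
\end{aligned}
$$

**Proof.** By Lemma 1, it suffices to bound the informations conditional on an independent window length $\tau$, uniform on $[T,2T]$. Put $n=N(\tau)$. Both $t_1$ and $t_{n+1}$ exceed all earlier $t_k$. So the past, present, and future are functions of $(t_k)_{k\le0}$, $(t_1,\dots,t_n)$, and $(t_k)_{k>n}$, respectively.

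*Step 1: the bias from selecting the endpoints.* Let $\rho_n(\xi)$ be the density of $(n,\xi)$ with respect to counting measure times the Gaussian law. Since $t_0\le0<t_1$ and $t_n\le\tau<t_{n+1}$:

$$
\rho_n\le\xi_1^+\xi_{n+1}^+/T .
$$

Also, $\rho_n$ vanishes unless $\xi_2+\dots+\xi_n\le2T$. Because $f$ is bounded, this event has Gaussian probability at most $\mathrm e^{-cn}$ when $n\ge M$. Thus, with norms taken under the Gaussian law:

$$
\sum_n(1+n/M)\,\|\rho_n\|_2\le C .\tag{14}
$$

In particular, $\mathbb E[\xi_1+\xi_{n+1}]\le C$.

The information density of a jointly Gaussian pair has variance at most twice its mean. Indeed, each canonical correlation $\lambda$ contributes $-\frac12\log(1-\lambda^2)$ to the mean and $\lambda^2$ to the variance [16].

Let $i_n$ be such a density, with Gaussian mean $a_n$ or $a_{n+1}$, where $a$ is one of the sequences $e$ and $w$. Center $i_n$ at that mean and apply the Cauchy–Schwarz inequality. Equation (14), concavity of $a$, and $\mathbb E[n+1]\le M$ give:

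$$
\mathbb E\,i_n\le a_M+C\sqrt{a_M}.\tag{15}
$$

Below, $\phi$ denotes marginal and conditional Gaussian densities. The one-sided prediction variance is one, so $\phi(\xi_1|\xi_2,\dots,\xi_k)\le1$.

*Step 2: past and present.* Mutual information is at most the relative entropy from any product law. Fix $\tau$. For the past variables, take $-t_0$ exponential with mean one and $(\xi_k)_{k\le0}$ Gaussian. For $(t_1,\dots,t_{n+1})$, take an independent Gaussian walk that starts at an exponential point $t_1$ and stops on first exceeding $\tau$.

The log density of the true law with respect to this product is:

$$
\xi_1+\log\frac{\phi(\xi_1,\dots,\xi_{n+1}|(\xi_k)_{k\le0})}{\phi(\xi_2,\dots,\xi_{n+1})}\le\xi_1+i_n .
$$

Here $i_n$ is the information density with mean $e_{n+1}$. Equation (15) gives the first bound.

*Step 3: inside and outside.* Assume $w$ is finite. Let $A=(n,t_1,\dots,t_n)$ and $B=(n,(t_k)_{k\notin[1,n]})$. Then $\mathbf W(T)\le\mathrm I[A;B|\tau]$. On $\{n=0\}$ the variable $A$ is constant. Conditioning on whether this event occurs lets us discard it at the cost of an absolute additive constant.

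For $n\ge1$, let $Y$ consist of $t_{n+1}-t_0$ and the $\xi_k$ with $k\notin[1,n+1]$. As reference measure use counting measure for $n$, the Gaussian law for $Y$, and Lebesgue measure for $t_0,\dots,t_n,\tau$. On its support, the true density is $q=T^{-1}\phi(\xi_1,\dots,\xi_n|Y)$.

Let $\beta_n$ be the geometric law of mean $T$. Define trial densities for $(A,\tau)$ and $(B,\tau)$:

$$
\begin{aligned}
q_A&=\beta_n\,\mathrm e^{-t_1}\,\phi(\xi_2,\dots,\xi_n)\,\mathrm e^{-(\tau-t_n)} &&\text{on } t_1>0,\ \tau\ge t_n,\\
q_B&=\beta_n\,\mathrm e^{t_0}\,\mathrm e^{-(t_{n+1}-\tau)} &&\text{on } t_0\le0,\ \tau<t_{n+1}.
\end{aligned}
$$

Each has total mass at most one, and $\tau$ has density $1/T$. Gibbs' inequality gives, with expectations restricted to $n\ge1$:

$$
\mathrm I[A;B|\tau]\le C+\mathbb E\log\frac{q}{T\,q_Aq_B}\le C+\mathbb E\big[-2\log(T\beta_n)+\xi_1+\xi_{n+1}+i_n\big].
$$

Now $i_n=\log[\phi(\xi_1,\dots,\xi_n|Y)/\phi(\xi_1,\dots,\xi_n)]$ has Gaussian mean $w_n$, and we set $i_0=0$. Since $-\log(T\beta_n)\le1+n/T$, Eq. (15) gives the second bound.

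*Step 4: the count.* Fix $t\le T$ and let $n=N(t)$. From $t_n\le t<t_{n+1}$ and $|t_0|\le\xi_1$:

$$
|n-t|\le1+\xi_1+\max(|u_n|,|u_{n+1}|).
$$

The law of $\xi$ has density at most $\xi_1^+$ relative to the Gaussian law. Values $n\ge M$ contribute $O(1)$ to the second moment, by the exponential bound in Step 1. For $n<M$, use the Cauchy–Schwarz inequality and the Gaussian maximum bound $\|\max_{k\le M}|u_k|\|_4^2\le C\log M\max_{k\le M}\operatorname{Var}u_k$. ∎

**Proof of Theorem 3.** (a) Put $a=\frac12-\gamma$ and $f=|1-z|^{2a}$. Put $g=|1-z|^2/f=|1-z|^{2(1-a)}$. Then:

$$
e_n=\tfrac12\log D_n(f),\qquad w_n=\tfrac12\log D_n(f)+\tfrac12\log D_n(g).
$$

The second identity is the usual interpolation formula. In $L^2(f)$, the orthogonal complement of the heights outside $[1,n]$ is spanned by $z^k(1-z)/f$ for $1\le k\le n$. These vectors are biorthogonal to $u_1,\dots,u_n$, and their Gram matrix is the Toeplitz matrix of $g$. That matrix is therefore the conditional precision.

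The weight $|1-z|^{2a}$ has $\alpha_k=-a/(k+1+a)$ [7]. By Eq. (9), $\log D_n(|1-z|^{2a})=a^2\log n+O(1)$. Hence:

$$
e_n=\tfrac12(\tfrac12-\gamma)^2\log n+O(1),\qquad w_n=(\tfrac14+\gamma^2)\log n+O(1).
$$

Direct integration gives $\operatorname{Var}u_k=O(k^{2\gamma}\log(k+1))$. Lemma 5 and the bound $\mathrm H[N(t)]\le\frac12\log[2\pi \mathrm e(\operatorname{Var}N(t)+\frac1{12})]$ give every upper bound in Table I.

To remove simultaneous events, delay each event by an independent exponential time of mean one. The result is stationary and ergodic. Let $Z$ record the numbers of pending events at times $0$ and $T$. Its entropy and second moments are bounded uniformly in $T$. By memorylessness, each of the three output pieces is a function of the matching input piece, $Z$, and its own independent noise. The count changes by the difference of the two entries of $Z$. Lemma 2(a) shows that all the upper bounds survive.

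Theorem 1 now gives the matching lower bound for $\mathbf I(T)\le\mathbf E(T)$. Thus $\gamma_T\to\gamma$, and Theorems 1 and 2 give the remaining lower bounds.

(b) Use the same construction with:

$$
\log f=-2\sum_{k\ge1}c_k\cos k\theta,\qquad c_k=k^{-1}[\log(k+1)]^{b-1}.
$$

The strong Szegő theorem [7, Ch. 6] says that $\log D_n(f)$ increases to $\sum_kkc_k^2$, which is finite.

For $0<|\theta|\le1$, summation by parts gives:

$$
\sum_kc_k\cos k\theta=\sum_{k\le1/|\theta|}c_k+O(1)=b^{-1}\big(\log(1/|\theta|)\big)^b+O(1).
$$

The sum is bounded elsewhere, so $f$ is bounded. Splitting the spectral integral at $|\theta|=k^{-1/2}$ gives $\operatorname{Var}u_k=O(k\exp[-2(\log k)^b])$. Lemma 5 and the delay argument give both claims. ∎

## VII. Conclusions

Reference [1] argued that continuous time needs its own informational calculus. It also has laws with no discrete-time counterpart. In any stationary point process of finite positive rate, a power-law reduction of count fluctuations requires logarithmically divergent predictive information. In an ergodic one, the coefficient of exogenous information is at least $\frac14$. Table I gives the exact leading-order trade-off.

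These laws constrain modeling. A count variance that grows as a power below one rules out every generator with finite excess entropy, however its hidden states are arranged. Theorem 1 also converts count variances at finite times into a lower bound on predictive information, without reconstructing causal states.

Two questions are left open. We have not identified the terms below order $\log T$ in Theorem 2. Nor have we found the best constant in Corollary 2. The free Fermi gas has coefficient $\frac13$ [29], so that constant lies between $\frac14$ and $\frac13$.
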